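# Column generation algorithms for nonlinear optimization: A short proof of global convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

García, Marín and Patriksson introduced a class of column generation algorithms for differentiable minimization over a bounded convex set, in which both phases may be truncated and columns may be dropped freely. Their global convergence theorem says that the iterates approach the set of stationary points. We give a proof that uses one subsequence and one passage to the limit.

We work under four conditions which the original proof uses but its statement omits. The feasible set is closed. The master mappings are closed jointly in the point and the restricted set. Inner descent steps never increase the objective. Finally, when a column is produced by descent steps on the objective, the master phase ends at a point no worse than that column; we waive this last condition for pseudo-convex objectives. One-dimensional examples show that the theorem is false if any one of the four is omitted.

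**Key words:** Column generation, simplicial decomposition, inner approximation, closed algorithmic mapping, global convergence, pseudo-convex minimization.

## 1 Introduction

### 1.1 Origin of the theorem

A column generation method alternates between two tasks. It first computes a promising feasible point, the *column*. It then improves the objective over a small convex set containing the column and the current iterate; this is the *restricted master problem* (RMP).

In *simplicial decomposition* ([Hol74, vHo77]), the column solves a linearized problem, and the RMP is posed over a convex hull of stored columns. The restricted version of [HLV87] limits their number. For convex problems, [BeY11] unifies such methods with cutting plane methods.

In the *generic scheme* of Larsson, Migdalas and Patriksson ([LMP94, LMP15]), the column generation problem is general, and there are versions with approximate solutions and with column dropping. García, Marín and Patriksson [GMP03] extend this scheme in two ways. The restricted set may be any compact convex subset of the feasible set that contains the iterate and the column. Further, the procedures used in the two phases may change between iterations. Their global convergence result, [GMP03, Thm. 2.2], is our subject. We do not treat their finite convergence results.

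### 1.2 The present proof and earlier work

The proof in [GMP03] first fixes a limit set and a pair of procedures. It then selects accumulation points that maximize the objective, once among the iterates and once among the columns, and compares them with limits of index-shifted subsequences. Finally, it returns to the whole sequence through the Spacer Step Theorem. We know of no shorter published proof in this generality. (For [LMP94, LMP15] we rely on their abstracts and on the account in [GMP03].)

We reverse the order of the choices. An arbitrary accumulation point is fixed first, and the procedures and the limit set are chosen afterwards. Since the objective values are monotone, the data of a single iteration then suffice. The extremal accumulation points, the shifted subsequences and the Spacer Step Theorem all disappear. The only result cited in the proof is Blaschke's selection theorem, a form of which the original proof also needs.

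The ingredients are not new. Combining monotone values with a closed mapping is the argument behind Zangwill's Convergence Theorem A ([Zan69]). Taking a limit of the restricted sets, and examining only the first step of each inner procedure, are ideas from the proof in [GMP03], which credits [LMP94] and work of Patriksson such as [Pat98]. Our contribution is the shorter argument, its extension to one further case for pseudo-convex objectives, and the identification of the hypotheses it needs.

The last point matters because [GMP03, Thm. 2.2] is *false if read literally*. In Section 2 we state and prove it with the conditions that its proof uses. In Section 3 we locate each condition in that proof and show that none can be omitted.

## 2 The column generation method

We consider the problem
$$
\underset{x\in X}{\text{minimize}}\ f(x), \qquad [\mathrm{CDP}(f,X)]
$$
where $X\subset\Re^n$ is non-empty, bounded and convex, and $f$ is continuously differentiable on $X$. The stationary points of $f$ on a convex set $S\subseteq X$ form the set
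$$
\mathrm{SOL}(\nabla f,S):=\{\,x\in S\mid \nabla f(x)^{\mathrm T}(u-x)\ge 0,\ \ \forall u\in S\,\}.
$$
The function $f$ is *pseudo-convex* on $X$ if $\nabla f(x)^{\mathrm T}(y-x)\ge0$ implies $f(y)\ge f(x)$ for all $x,y\in X$.

Let $\mathcal S$ be the family of non-empty, compact and convex subsets of $X$, with the Hausdorff metric. If $S_j\to S$ in $\mathcal S$, then by the definition of this metric $S$ is the set of limits of convergent sequences of points $u_j\in S_j$. *Blaschke's selection theorem* (e.g., [Sch14, Section 1.8]) states that if $X$ is compact, then every sequence in $\mathcal S$ has a subsequence converging in $\mathcal S$.

### 2.1 The algorithm

The algorithm draws on two finite collections. The collection $\mathcal K_{\mathrm c}$ consists of *column mappings* $C:X\to2^X$, each designated as being of type 1 or type 2. The collection $\mathcal K_{\mathrm r}$ consists of *master mappings* $R$, each of which provides a mapping $R(\cdot,S):S\to2^S$ for every $S\in\mathcal S$. A *step* with a mapping replaces a point by an element of its image.

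**Assumption 2.1** (Closed descent mappings). *For all $C\in\mathcal K_{\mathrm c}$, $R\in\mathcal K_{\mathrm r}$ and $S\in\mathcal S$, the following hold.*

(a) (Closedness). *The graphs of $C$ and $R(\cdot,S)$ are closed in $X\times X$.*

(b) (Column descent). *If $x\in X\setminus\mathrm{SOL}(\nabla f,X)$ and $v\in C(x)$, then*
$$
\nabla f(x)^{\mathrm T}(v-x)<0\quad\text{if $C$ is of type 1},\qquad f(v)<f(x)\quad\text{if $C$ is of type 2}.
$$

(c) (Master descent). *If $x\in S\setminus\mathrm{SOL}(\nabla f,S)$ and $z\in R(x,S)$, then $f(z)<f(x)$.*

This is [GMP03, Assumption 2.1] without its requirement that the fixed points of a mapping be exactly the stationary points, which we do not need. Types 1 and 2 are the cases (c)(1) and (c)(2) there. Table 1 gives the algorithm.

**Table 1: The algorithm**

---

0. (*Initialization*): Pick $x^0\in X$ and set $t:=0$.
1. (*Termination*): Stop if $x^t\in\mathrm{SOL}(\nabla f,X)$.
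2. (*Column generation*): Pick $C_t\in\mathcal K_{\mathrm c}$ and $v^t\in C_t(x^t)$. For type 1, set $y^t:=v^t$. For type 2, obtain $y^t$ from $v^t$ by finitely many (possibly zero) further steps with $C_t$.
3. (*Restriction*): Pick any $X^{t+1}\in\mathcal S$ that contains $x^t$ and $y^t$.
4. (*Restricted master problem*): Pick $R_t\in\mathcal K_{\mathrm r}$ and $z^t\in R_t(x^t,X^{t+1})$. Obtain $x^{t+1}$ from $z^t$ by finitely many (possibly zero) further steps with $R_t(\cdot,X^{t+1})$.
5. (*Update*): Increase $t$ by one and return to Step 1.

---

The table in [GMP03] attaches the single-step rule to type 2. This is a misprint: the text and the proof there attach it to type 1, as we do.

The next assumption collects the conditions that are tacit in [GMP03].

**Assumption 2.2** (Conditions used in the original proof).

(a) (Closed feasible set). *$X$ is closed, and hence compact.*

(b) (Joint closedness). *For every $R\in\mathcal K_{\mathrm r}$, if $x_j\in S_j$, $z_j\in R(x_j,S_j)$ and $(x_j,z_j,S_j)\to(x,z,S)$ in $X\times X\times\mathcal S$, then $z\in R(x,S)$.*

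(c) (No ascent). *No step taken with a master mapping or a type 2 mapping increases $f$.*

(d) (Use of the column). *Either $f(x^{t+1})\le f(y^t)$ in every type 2 iteration, or $f$ is pseudo-convex on $X$.*

Part (c) concerns only steps taken from a point that is already stationary for the problem at hand. It holds if the procedure stays at such a point. The original proof uses the first alternative in (d); the second is an addition. By (c),
$$
f(x^{t+1})\le f(z^t)\le f(x^t)\quad\text{in every iteration},\tag{1}
$$
$$
f(y^t)\le f(v^t)\quad\text{in every type 2 iteration}.\tag{2}
$$

### 2.2 The convergence result

**Theorem 2.3** (Global convergence). *Let Assumptions 2.1 and 2.2 hold. Then the algorithm either stops at a point of $\mathrm{SOL}(\nabla f,X)$, or generates an infinite sequence with*
$$
d(x^t):=\min_{u\in\mathrm{SOL}(\nabla f,X)}\|x^t-u\|\to0 .
$$

**Proof.** Let the sequence be infinite. Since $X$ is compact, it suffices to show that an arbitrary accumulation point $x$ lies in $\mathrm{SOL}(\nabla f,X)$. The values $f(x^t)$ are non-increasing by (1), so
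$$
f(x^{t+1})\to f(x).\tag{3}
$$

The collections are finite, and $X$ and $\mathcal S$ are compact. Hence there is a subsequence along which $C_t=C$ and $R_t=R$ are constant and
$$
(x^t,v^t,y^t,z^t,X^{t+1})\to(x,v,y,z,S).
$$
Then $x,y\in S$, and closedness gives $v\in C(x)$ and $z\in R(x,S)$. By (1) and (3), $f(z)=f(x)$. Assumption 2.1(c) therefore forces $x\in\mathrm{SOL}(\nabla f,S)$, and in particular
$$
\nabla f(x)^{\mathrm T}(y-x)\ge0.\tag{4}
$$

If $C$ is of type 1, then $v=y$, so $\nabla f(x)^{\mathrm T}(v-x)\ge0$. If $C$ is of type 2, then $f(y)\ge f(x)$: this follows from (3) under the first alternative in Assumption 2.2(d), and from (4) under the second. By (2), then, $f(v)\ge f(x)$. For either type, the inequality in Assumption 2.1(b) fails for $v\in C(x)$. Hence $x\in\mathrm{SOL}(\nabla f,X)$. ∎

**Remark 2.4** (Starting the RMP at the column). In a type 2 iteration one may start Step 4 from $y^t$ rather than $x^t$, as suggested in [GMP03, Section 2.3]. The theorem remains true. In such an iteration,
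$$
f(x^{t+1})\le f(y^t)\le f(v^t)\le f(x^t),
$$
so the inequality in Assumption 2.2(d) is automatic and (3) persists. If the subsequence contains infinitely many such iterations, then the limit along them gives $f(v)=f(x)$ with $v\in C(x)$, and $x$ is stationary. Otherwise, discard these finitely many iterations from the subsequence and argue as before. □

The proof links different iterations only through (3). It therefore also gives a uniform decrease property, of the kind used in Polak's algorithm models ([Pol71]; see also [TPK77]).

**Corollary 2.5** (Uniform decrease). *Fix $f$, $X$, $\mathcal K_{\mathrm c}$ and $\mathcal K_{\mathrm r}$. For every $\varepsilon>0$ there is a $\delta>0$ such that, in every run of the algorithm satisfying Assumptions 2.1 and 2.2,*
$$
d(x^t)\ge\varepsilon\quad\Longrightarrow\quad f(x^{t+1})\le f(x^t)-\delta .
$$
*In particular, at most $(\max_X f-\min_X f)/\delta$ iterates of such a run satisfy $d(x^t)\ge\varepsilon$.*

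**Proof.** Otherwise there is a sequence of iterations, possibly from different runs, whose starting points satisfy $d\ge\varepsilon$ and whose decreases in $f$ tend to zero. Along a subsequence the starting points converge to some $x$ with $d(x)\ge\varepsilon$. The values of $f$ at the end points then tend to $f(x)$, which is (3). The rest of the proof of Theorem 2.3 applies to these iterations and gives $d(x)=0$, a contradiction. The bound follows by summing the decreases. ∎

### 2.3 Instances of the master mappings

Joint closedness holds for mappings that minimize a continuous model over the restricted set. This is a case of Berge's maximum theorem ([Ber63]); we include the proof.

**Proposition 2.6** (Model minimization). *Let $g:X\times X\to\Re$ be continuous. Then $R(x,S):=\arg\min_{u\in S}g(u,x)$ satisfies Assumption 2.2(b).*

**Proof.** Let $z_j\in R(x_j,S_j)$ and $(x_j,z_j,S_j)\to(x,z,S)$. Then $z\in S$. Given $u\in S$, choose $u_j\in S_j$ with $u_j\to u$. Taking limits in $g(z_j,x_j)\le g(u_j,x_j)$ gives $g(z,x)\le g(u,x)$. ∎

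**Exact solution of the RMP.** Take $g(u,x)=f(u)$. A non-stationary point is not a minimizer, so Assumption 2.1(c) holds. Master steps never increase $f$, and Assumption 2.2(d) holds because $y^t\in X^{t+1}$. Now add the type 1 mapping $C(x)=\arg\min_{u\in X}\nabla f(x)^{\mathrm T}u$, which is closed by the same proposition. For compact $X$, the theorem then covers the Frank–Wolfe method with exact line search, and simplicial decomposition with exact RMPs, restricted or not.

**Projection and Newton steps.** Take
$$
g(u,x)=\nabla f(x)^{\mathrm T}(u-x)+\tfrac12(u-x)^{\mathrm T}H(x)(u-x),
$$
with $H$ a continuous matrix function. These mappings are jointly closed. As in [GMP03], their descent properties must be checked for the chosen $H$.

## 3 The role of the tacit conditions

We now take the four parts of Assumption 2.2 in turn. Each example satisfies all of [GMP03, Assumption 2.1], including the fixed-point requirement, together with the other three parts of Assumption 2.2. In each, the conclusion of the theorem fails. The master mappings are defined on all intervals $S\subseteq X$, with $a:=\inf S$ and $b:=\sup S$, although only compact ones occur in the algorithm.

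### 3.1 Closedness of the feasible set

The original proof treats the lower level set of $f$ in $X$ as compact, and the limits of the restricted sets as subsets of $X$.

**Example 3.1.** Let $X=(0,1]$, $f(x)=x$, $C(x)=\{x/2\}$ (type 1) and $R(x,S)=\{(x+a)/2\}$. The algorithm runs indefinitely, and $\mathrm{SOL}(\nabla f,X)$ is empty. □

### 3.2 Joint closedness

The original proof takes master steps on the varying sets $X^t$, and then invokes closedness to conclude stationarity on their limit. This is Assumption 2.2(b). Closedness on each fixed set is not enough, even for a linear program.

**Example 3.2.** Let $X=[0,1]$, $f(x)=x$ and $C(x)=\{0\}$ (type 1). Put
$$
R(x,S):=\{x-\theta(b)(x-a)\},\qquad
\theta(b):=\begin{cases}b-\frac12,& b>\frac12,\\[2pt] \frac12,& b\le\frac12.\end{cases}
$$
Since $0<\theta(b)\le\frac12$, each $R(\cdot,S)$ is a continuous mapping of $S$ into itself. It fixes $a$ (if $a\in S$), and strictly decreases $f$ at every other point.

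Take $x^0=\frac34$, $X^{t+1}=[0,x^t]$, and one master step per iteration. By induction, $x^t\in(\frac12,\frac34]$ and
$$
x^{t+1}-\tfrac12=(1-x^t)\left(x^t-\tfrac12\right).
$$
Thus $x^t\to\frac12$, whereas $\mathrm{SOL}(\nabla f,X)=\{0\}$. □

### 3.3 Absence of ascent

The original proof uses the inequalities (1), with a shifted index. Its stated assumptions, however, allow a mapping to leave a stationary point and move uphill.

**Example 3.3.** Keep $X$, $f$ and $C$ from Example 3.2. For $S=[a,b]$, let $R(a,S)=S$, and let $R(x,S)=\{a\}$ if $x>a$. On non-compact intervals, use the mapping of Example 3.2.

For $x,z\in[a,b]$, the relation $z\in R(x,S)$ says that $x=a$ or $z=a$, so $R$ is jointly closed. Its only fixed point is $a$, and it gives descent at every other point.

Take $x^0=\frac12$ and $X^{t+1}=[0,\frac12]$, and in each iteration make the two master steps $\frac12\mapsto0\mapsto\frac12$. Then $x^t=\frac12$ for all $t$, and this point is not stationary. □

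### 3.4 Use of the column

In its type 2 case, the original proof uses the inequality $f(x^{t-1})<f(y^{t-2})$, a strict form of the first alternative in Assumption 2.2(d). When the RMP is started from the current iterate, this does not follow from master descent.

**Example 3.4.** Let $X=[-1,2]$ and $f(x)=-x^2$, so that $\mathrm{SOL}(\nabla f,X)=\{-1,0,2\}$. Let $C(x)=\{x,2\}$ at these three points, and $C(x)=\{2\}$ elsewhere. The graph of $C$ is closed, and its fixed points are the stationary points. It is of type 2, because $2$ is the unique global minimizer.

Let $p(x,S)$ be the projection of $x-f'(x)=3x$ onto $[a,b]$, and put
$$
R(x,S):=\left\{\tfrac12\bigl(x+p(x,S)\bigr)\right\}.
$$
This mapping is continuous in $(x,a,b)$, and it fixes $x$ exactly when $x$ is stationary on $S$. With $p=p(x,S)$, the projection inequality gives $f'(x)(p-x)\le-(p-x)^2$. Since $f$ is concave, a master step therefore lowers $f$ by at least $\frac12(p-x)^2$.

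Take $x^0=-\frac12$, $y^t=2$ and $X^{t+1}=[-\frac12,2]$. Then $p(-\frac12,X^{t+1})=-\frac12$, so $x^t=-\frac12$ for all $t$. This point is not stationary on $X$. □
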